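# Doubly Robust Inference under Multiple Versions of Treatment: Exact Efficiency Bounds for Mixtures of Hölder-Smooth Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment has unrecorded versions, their causal effects can be estimated with a mixture of experts. The existing guarantee requires the assignment model and the outcome model to be correct together, and the existence of a doubly robust estimator has been left open. We answer this question for $d$ continuous covariates and a known number of separated experts from a known exponential family, such as the Gaussian or Poisson family. Suppose that the expert parameters are Hölder functions of the covariates, with any known exponent $\beta>0$. We construct an estimator that is root-$n$ consistent and asymptotically normal if either the logistic assignment model or the linear outcome regression is correct. If the parameters are merely continuous, no estimator is root-$n$ consistent at every law, even with known assignment probabilities. We also find the exact local asymptotic minimax variance near a law at which both models are correct, among laws whose two misspecification errors have a negligible product. It is a Bhattacharyya-type bound of order $\max\{1,\lfloor d/(2\beta)\rfloor\}$, and our estimator attains it. The efficiency bound is therefore a step function of the smoothness, which equals the classical bound for $\beta>d/4$ and diverges as $\beta\to0$.

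## 1 Introduction

The potential outcomes framework ordinarily presumes that each treatment comes in a single version (Rubin, 1980). A curriculum or a course of therapy, however, can be delivered in several ways under one name. The theory of compound treatments explains what a comparison of nominal treatments then means (Hernán and VanderWeele, 2011; VanderWeele and Hernán, 2013). Such a comparison does not reveal which version works best.

Yoshikawa and Kawano (2026) approached that question by representing the unrecorded versions as the components of a mixture of experts (MoE; Jacobs et al., 1991). Under a causal-alignment condition, they replaced the missing version indicator in an inverse probability weighting formula by its posterior probability. They proved consistency when the treatment, gating and outcome models are all correct, and they posed the construction of a doubly robust (DR) estimator as an open problem. The obstacle is that the posterior probability depends on both the gates and the experts. An error in either one enters every term of the augmented estimator of Robins et al. (1994).

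Related work on latent treatments relies on other information or has other targets. Zhou and Tchetgen Tchetgen (2024) obtain multiply robust estimators for a hidden treatment from a surrogate and a proxy, neither of which is available here. Bolck et al. (2004) and Lan et al. (2026) correct uncertain class assignments by a matrix inversion. Huang et al. (2013) and Kitamura and Laage (2018) study identification and curve estimation in nonparametric mixtures of regressions.

Our method is closest to the literature on higher-order orthogonality. Projection on the derivative spaces of Bhattacharyya (1946) reduces sensitivity to nuisance parameters (Waterman and Lindsay, 1996; Bonhomme et al., 2024, 2026), and moments that are orthogonal to higher order tolerate slowly converging nuisance estimates (Mackey et al., 2018). This protection generally increases the variance. To our knowledge, it has not been determined how much of the increase is unavoidable. The known lower bounds at low smoothness have a different form, in that they show that the root-$n$ rate itself is lost (Ritov and Bickel, 1990; Robins and Ritov, 1997; Robins et al., 2009).

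In this study, we keep the family of the experts, the number of versions and their separation as assumptions. We allow the assignment probabilities to be arbitrary measurable functions bounded away from zero, and the expert parameters to be $\beta$-Hölder functions of $d$ continuous covariates. There are three contributions.

First, for every known $\beta>0$, we construct a root-$n$ DR estimator whose Wald intervals are uniformly valid (Theorem 1).

Second, we determine the best possible variance near a law at which both working models are correct (Theorem 2). The comparison is among all estimators, over laws whose two misspecification errors have a negligible product. The answer is the variance of a score that is orthogonal to order exactly
$$k=\max\{1,\lfloor d/(2\beta)\rfloor\}.\tag{1.1}$$
The rate thus remains $n^{-1/2}$ at every positive smoothness, while the optimal constant changes in steps.

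Third, these variances diverge as $\beta\to0$, and root-$n$ double robustness is impossible over all continuous expert parameters (Theorem 3).

Section 2 gives the causal setting. Section 3 presents the model, the estimator and the theorems, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

We observe $n$ independent copies of $(X,T,Y)$, where $X\in[0,1]^d$ and $T$ lies in a finite set $\mathcal T\ni0$. A unit with $T=t$ receives an unobserved version $V\in\{0,\dots,M^{(t)}-1\}$, where $M^{(t)}\ge2$ is known. Put $D_t=\mathbf 1\{T=t\}$, $Z_{t,v}=\mathbf 1\{T=t,V=v\}$ and
$$e_t(x)=\Pr(T=t\mid X=x),\qquad \pi_{t,v}(x)=\Pr(V=v\mid T=t,X=x),$$
$$p_{t,v}=e_t\pi_{t,v},\qquad \mu_{t,v}(x)=\mathbb E[Y\mid T=t,V=v,X=x].$$

**Assumption 1 (Consistency and weak conditional exchangeability).** The potential outcomes satisfy $Y=Y^{(t,v)}$ when $Z_{t,v}=1$, and $Y^{(t,v)}$ is independent of $Z_{t,v}$ given $X$.

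**Assumption 2 (Positivity).** For a known $c_0>0$, the density of $X$ lies in $[c_0,1/c_0]$, and $e_t\ge c_0$ and $\pi_{t,v}\ge c_0$.

Yoshikawa and Kawano (2026) derive Assumption 1 for mixture components from the corresponding conditions on substantive versions and their alignment condition. The two assumptions give $\psi_{t,v}:=\mathbb E[Y^{(t,v)}]=\mathbb E[\mu_{t,v}(X)]$. Our estimand is either one such mean or the pairwise average causal effect between two different treatment-version pairs. We write both as
$$\Delta=\sum_{t,v}\lambda_{t,v}\psi_{t,v},\qquad \lambda_{t,v}\in\{-1,0,1\}.$$

Let $\widetilde X=(1,X^\top)^\top$. The working assignment model consists of multinomial logistic regressions $e_t(X;\zeta)$ and $\pi_{t,v}(X;\eta)$ on $\widetilde X$, with reference category $0$. The working outcome regression is $\gamma_{t,v}^\top\widetilde X$. Write $\kappa=(\zeta,\eta,\gamma)$.

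For an array $W=(W^0_{t,v},W^1_{t,v})_{t,v}$, let $S(\kappa,W)$ stack the vectors
$$\{D_t-e_t(X;\zeta)\}\widetilde X\ \ (t\ne0),\qquad \{W^0_{t,v}-D_t\pi_{t,v}(X;\eta)\}\widetilde X\ \ (v\ne0),\qquad \{W^1_{t,v}-W^0_{t,v}\gamma_{t,v}^\top\widetilde X\}\widetilde X,$$
and let
$$H(\kappa,W)=\sum_{t,v}\lambda_{t,v}\Big\{\gamma_{t,v}^\top\widetilde X+\frac{W^1_{t,v}-W^0_{t,v}\gamma_{t,v}^\top\widetilde X}{e_t(X;\zeta)\pi_{t,v}(X;\eta)}\Big\}.$$
If the versions were recorded, the usual DR estimator would take $W^\ell_{t,v}=Z_{t,v}Y^\ell$, set the sample mean of $S$ to zero, and average $H$.

Let $\kappa^*$ solve the population form of these complete-data equations. Appendix C shows that it exists and is unique. Denote the resulting working functions by $p^*_{t,v}$ and $\mu^*_{t,v}$. With norms in $L^2(P_X)$, the product of the misspecification errors is
$$\operatorname{err}(P)=\sum_{t,v}|\lambda_{t,v}|\,\|p_{t,v}-p^*_{t,v}\|\,\|\mu_{t,v}-\mu^*_{t,v}\|.$$
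It vanishes if the assignment model is correct. It also vanishes if the outcome regressions of the versions being compared are correct.

## 3 Proposed Method

We construct observable replacements for $Z_{t,v}$ and $Z_{t,v}Y$ that use neither working model, and insert them into $S$ and $H$.

### 3.1 Modeling Versions via Nonparametric Gates and Experts

**Assumption 3 (Expert family).** Given $T=t$, $V=v$ and $X=x$, the outcome has density $f(y;\theta_{t,v}(x))$ with respect to a known measure $\nu$, where
$$f(y;\theta)=\exp\{(y,y^2,\dots,y^q)\,\theta-A(\theta)\}.$$
The support of $\nu$ is unbounded above, and the natural parameter space $\Theta\subset\mathbb R^q$ is open.

The case $q=2$ includes Gaussian experts whose means and variances both depend on $x$. The case $q=1$ includes Poisson experts and gamma experts with a known common shape.

**Assumption 4 (Separation and labeling).** The vector $\theta_t(x)=(\theta_{t,v}(x))_v$ lies in a known compact set $\Theta_t\subset\Theta^{M^{(t)}}$. No permutation of the versions, other than the identity, maps a point of $\Theta_t$ into $\Theta_t$.

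For example, Gaussian experts may be ordered by their means with a fixed gap. They may instead be ordered by their variances with a fixed gap, and then the means can cross or coincide.

**Assumption 5 (Smoothness).** For a known $\beta>0$, $\|\theta_{t,v}\|_{C^\beta}\le\log n$.

This norm bounds the derivatives of order below $\lceil\beta\rceil$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of them. The radius $\log n$ eventually covers every fixed $C^\beta$ function. We denote the set of laws satisfying Assumptions 1–5 by $\mathcal P_n$.

### 3.2 Orthogonalized Responsibilities

Fix a treatment and drop its index. Let $\Xi$ be the set of $\xi=(\pi,\theta)$ with positive weights summing to one and distinct components $\theta_u\in\Theta$. The mixture density is $f_\xi=\sum_u\pi_uf(\cdot;\theta_u)$, and the posterior responsibilities are $r_u=\pi_uf(\cdot;\theta_u)/f_\xi$.

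For $k\ge1$, let $s(y;\xi)$ be the vector of the functions $r_u(y;\xi)y^j$, over all versions $u$ and $0\le j\le qk$. Let $\mathcal S_k(\xi)$ be their span.

**Definition 1 (Orthogonalized responsibilities).** For $\ell\in\{0,1\}$, put
$$w^\ell_v(y;\xi)=s(y;\xi)^\top\,\mathbb E_\xi[ss^\top]^{-1}b^\ell_v,$$
where entry $(u,j)$ of $b_v^\ell$ is $\mathbf 1\{u=v\}\pi_v\mathbb E_{\theta_v}[Y^{j+\ell}]$.

**Proposition 1 (Orthogonality of order $k$).** Under Assumption 3, $w^\ell_v$ is well defined and smooth in $\xi$. On compact subsets of $\Xi$, each of its derivatives in $\xi$, including order zero, is bounded by a polynomial in $|y|$. For every $u$,
$$\mathbb E_{\theta_u}\big[\{w_v^\ell(Y;\xi)-\mathbf 1\{u=v\}Y^\ell\}Y^j\big]=0,\qquad 0\le j\le qk.\tag{3.1}$$
For $\xi$ and $\theta'$ in compact subsets of $\Xi$ and $\Theta$,
$$\big|\mathbb E_{\theta'}[w_v^\ell(Y;\xi)-\mathbf 1\{u=v\}Y^\ell]\big|\le C|\theta'-\theta_u|^{k+1}.\tag{3.2}$$

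See Appendix A for the proof. These relations hold separately within each version, so they remain valid when the weights $\pi$ used in $w$ are wrong.

Restore the index $t$ and evaluate $w^\ell_{t,v}$ at $Y$ and the true $(\pi_t(X),\theta_t(X))$. Define
$$\varphi_k=\sum_{t,v}\lambda_{t,v}\Big\{\mu_{t,v}-\psi_{t,v}+\frac{D_t(w^1_{t,v}-\mu_{t,v}w^0_{t,v})}{p_{t,v}}\Big\},\qquad \sigma_k^2(P)=\mathbb E[\varphi_k^2].\tag{3.3}$$
The quantity $\sigma_1^2$ is the classical semiparametric efficiency bound when the gates and the expert parameters are unrestricted functions (see Appendix D).

The order (1.1) has a simple interpretation. Neighboring observations are about $n^{-1/d}$ apart, and between them an expert parameter can oscillate by $n^{-\beta/d}$. The $j$th moment of these oscillations changes the outcome law by $n^{-j\beta/d}$. It acts as an additional nuisance parameter on the root-$n$ scale when $j\le d/(2\beta)$.

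### 3.3 Estimation via Debiased Local Fits

From now on, $k$ is given by (1.1) unless stated otherwise. Substituting a nonparametric estimate of $\theta_t$ into $w$ would in general leave too much bias at this order. We instead fit the mixture on very small cubes, and then remove the bias caused by the noise of the fits.

Since $k+1>d/(2\beta)$, we can fix $\rho\in(0,1)$ with
$$(1-\rho)(k+1)\beta/d>1/2.\tag{3.4}$$
Partition $[0,1]^d$ into cubes $I$ of side $h=1/\lceil n^{(1-\rho)/d}\rceil$. Let $z(x)\in[0,1]^d$ be the rescaled position of $x$ in its cube, and put $\bar\pi_{t,I}=\mathbb E[\pi_t(X)\mid X\in I,T=t]$.

**Proposition 2 (Local moment fit).** For each $t$, there are a finite vector $\mathbf g(z,y)$ of monomials, a compact set $\mathcal C$, and a known smooth map $\Psi(m,z)\in\Xi$, defined for $m$ near $\mathcal C$ and $z\in[0,1]^d$, with the following property. Let $m_I=\mathbb E[\mathbf g(z(X),Y)\mid X\in I,T=t]$. Uniformly over $P\in\mathcal P_n$, cubes $I$ and $x\in I$,
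$$\operatorname{dist}(m_I,\mathcal C)\to0,\qquad \Psi(m_I,z(x))=\big(\bar\pi_{t,I}+o(1),\ \theta_t(x)+O(h^\beta\log n)\big).$$

Appendix B constructs $\Psi$ as a minimum-distance fit followed by finitely many Newton steps.

Take a smooth cutoff $\chi$ that equals one near $\mathcal C$ and has compact support in the domain of $\Psi$. Set
$$F^\ell_{t,v}(m;z,y)=\chi(m)\,w^\ell_{t,v}(y;\Psi(m,z)),$$
extended by zero. Write $\partial_m^jF$ for the $j$th derivative in $m$, viewed as a $j$-linear form.

**Algorithm 1 (DR estimation of $\Delta$).**

1. Reserve $\lceil n/\log n\rceil$ units for training, and let $\mathbb P_n$ denote the average over the other units. Put $N=\lceil n^\rho/\log^2n\rceil$ and $R=\lceil2/\rho\rceil$.
2. For each cube and treatment, split the first $(R+1)N$ training units that fall there into $R+1$ groups of size $N$. Let $\widehat m_0,\dots,\widehat m_R$ be the group averages of $\mathbf g$.
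3. For each remaining unit, use the averages for its cube and treatment to compute
$$\widehat W^\ell_{t,v}=D_t\sum_{j=0}^R\frac1{j!}\,\partial_m^jF^\ell_{t,v}(\widehat m_0;z(X),Y)\,[\widehat m_1-\widehat m_0,\dots,\widehat m_j-\widehat m_0].\tag{3.5}$$
4. Solve $\mathbb P_nS(\widehat\kappa,\widehat W)=0$, and return $\widehat\Delta=\mathbb P_nH(\widehat\kappa,\widehat W)$.
5. With all terms evaluated at $(\widehat\kappa,\widehat W)$, return
$$\widehat\sigma^2=\mathbb P_n\big\{H-\widehat\Delta-(\mathbb P_n\partial_\kappa H)(\mathbb P_n\partial_\kappa S)^{-1}S\big\}^2.$$

If a step cannot be carried out, return $(\widehat\Delta,\widehat\sigma)=(0,1)$. This event has probability tending to zero.

The split-sample Taylor correction (3.5) is taken from functional estimation (Robins et al., 2008; Koltchinskii and Li, 2023). The use of undersmoothed fits from independent samples follows Newey and Robins (2018).

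### 3.4 Double Robustness and Efficiency of the Estimator

Define
$$\mathcal D_n=\{P\in\mathcal P_n:\operatorname{err}(P)\le n^{-1/2}/\log n\}.$$
This set contains every law in $\mathcal P_n$ at which one working model is correct, however wrong the other is.

**Theorem 1 (Double robustness).** For every $d\ge1$ and $\beta>0$, uniformly over $\mathcal P_n$,
$$|\widehat\Delta-\Delta|\le C\operatorname{err}(P)+O_P(n^{-1/2}),\qquad\widehat\sigma=O_P(1).$$
Uniformly over $\mathcal D_n$, the statistic $\sqrt n(\widehat\Delta-\Delta)/\widehat\sigma$ converges in distribution to $\mathcal N(0,1)$.

Appendix C contains the proof.

For the efficiency statement, fix a law $P_0$ at which both working models are correct. We require that it satisfy Assumptions 1–4, with a constant larger than $c_0$ in Assumption 2, and that each $\theta_t$ be a $C^\beta$ function into the interior of $\Theta_t$. Let $\mathcal N_n(P_0)$ consist of the laws in $\mathcal D_n$ whose covariate density, $e$, $\pi$ and $\theta$ are uniformly within $1/\log n$ of those of $P_0$. A *loss* is a bounded, continuous, even function $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$.

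**Theorem 2 (Exact efficiency bound).** Let $k=\max\{1,\lfloor d/(2\beta)\rfloor\}$ and $G\sim\mathcal N(0,1)$. For every such $P_0$ and every loss,
$$\lim_{n\to\infty}\ \inf_{\widetilde\Delta}\ \sup_{P\in\mathcal N_n(P_0)}\mathbb E_P\,\mathcal L\big(\sqrt n\{\widetilde\Delta-\Delta(P)\}\big)=\mathbb E\,\mathcal L\big(\sigma_k(P_0)G\big),$$
where the infimum is over all estimators. The estimator $\widehat\Delta$ attains this limit.

The proof appears in Appendix D. The last theorem shows that some quantitative smoothness is indispensable.

**Theorem 3 (Limits of double robustness).**

(i) At every law satisfying Assumptions 1–4, the sequence $\sigma_1^2,\sigma_2^2,\dots$ is finite and nondecreasing, and it tends to infinity.

(ii) Under Assumptions 1–4, fix a known covariate law and known logistic assignment probabilities. Let $\mathcal U$ be the space of continuous functions $\theta=(\theta_t)_t$ with values in the interiors of the sets $\Theta_t$, assumed nonempty, under the supremum norm. For any sequence of estimators $\widetilde\Delta_n$, the set of $\theta\in\mathcal U$ at which $\widetilde\Delta_n-\Delta=O_P(n^{-1/2})$ is meagre. In particular, it is not all of $\mathcal U$.

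We prove this in Appendix E.

## 4 Discussion and Extensions

With recorded versions, a correct assignment model protects against an arbitrary outcome regression. With latent versions that are separated and have a known expert family, root-$n$ protection is available over each Hölder class, but not over all continuous functions. The analyst must choose how much roughness to tolerate, and Theorem 2 gives the resulting variance.

The robustness concerns how the gates and experts depend on the covariates. The expert family and the number of versions must still be correct, and Assumption 3 excludes binary outcomes. The interpretation of the components as substantive versions continues to rest on causal alignment.

The exact constant in Theorem 2 refers to $\mathcal D_n$, which is slightly larger than the union of the two working models. We make no efficiency claim at laws where one model is wrong. All results are asymptotic, and we have not studied the procedure numerically. Large values of $k$ can be expected to require large samples.

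## Appendix A Proof of Proposition 1

We first record two facts.

**(F1)** If the $\theta_u$ are distinct and $\sum_uQ_u(y)f(y;\theta_u)=0$ $\nu$-almost everywhere for polynomials $Q_u$, then every $Q_u$ is zero.

By continuity, the sum vanishes on the support of $\nu$. The exponents of two different components differ by a nonconstant polynomial. If some $Q_u$ were nonzero, one term would therefore dominate all others as $y\to\infty$ along the support, which is impossible.

**(F2)** If $g_u\in L^2(f(\cdot;\theta_u)\nu)$ and all moments of $\sum_ug_uf(\cdot;\theta_u)$ vanish, then this sum is zero almost everywhere.

Since $\Theta$ is open, the Cauchy–Schwarz inequality shows that the Fourier transform of the sum is analytic in a strip. All its derivatives at zero vanish, so it is zero.

By (F1), $\mathbb E_\xi[ss^\top]$ is invertible. Each $r_u$ is a softmax of functions that are smooth in $\xi$ and polynomial in $y$, so its derivatives have polynomial bounds. Dominated convergence gives smoothness of the matrix and of $b_v^\ell$, and hence the asserted bounds for $w$.

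By definition, $\mathbb E_\xi[s\,w_v^\ell]=b^\ell_v$. Entry $(u,j)$ of the left side is $\pi_u\mathbb E_{\theta_u}[w^\ell_vY^j]$, which proves (3.1).

For a multi-index $|\alpha|\le k$, the ratio $\partial_\theta^\alpha f/f$ is a polynomial in $y$ of degree at most $qk$. By (3.1), the expectation in (3.2) and its derivatives in $\theta'$ up to order $k$ vanish at $\theta'=\theta_u$. Taylor's theorem on the convex set $\Theta$ gives (3.2). ∎

## Appendix B Proof of Proposition 2

We drop the index $t$. Let $\Xi_0$ be the compact set of $(\pi,\theta)$ with all $\pi_u\ge c_0$ and $\theta\in\Theta_t$. Assumption 4 forces the components to be distinct, so $\Xi_0\subset\Xi$.

**Step 1: a constant fit.** Let $\mathbf y=(1,y,\dots,y^L)^\top$. Let $J(\theta)$ be the matrix whose columns are $\mathbb E_{\theta_u}\mathbf y$ and its $q$ partial derivatives, for all $u$.

By (F1) and (F2), the kernel of $J(\theta)$ decreases to $\{0\}$ as $L$ grows. Full column rank is an open condition, so by compactness one $L$ gives full rank on a neighborhood of $\Theta_t$. The map $\xi\mapsto\mathbb E_\xi\mathbf y$ is then an immersion near $\Xi_0$. It therefore separates distinct pairs in an open neighborhood of the diagonal of $\Xi_0\times\Xi_0$.

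The remaining pairs form a compact set. Each is separated by some moment, by (F1), (F2) and Assumption 4. After enlarging $L$, the map is thus injective on $\Xi_0$, and hence an embedding near $\Xi_0$. By the tubular neighborhood theorem, nearest-point projection gives a smooth map $\Psi_0$, defined near the image of $\Xi_0$, with $\Psi_0(\mathbb E_\xi\mathbf y)=\xi$.

Write $(J^\top J)^{-1}J^\top\mathbf y$ in blocks as $(U^0_u(y;\theta),U^1_u(y;\theta))_u$, with $U^0_u\in\mathbb R$ and $U^1_u\in\mathbb R^q$. A first-order expansion of $\mathbb E_{\theta'}\mathbf y$ gives
$$\mathbb E_{\theta'}(U_u^0,U_u^1)=\mathbf 1\{u=u'\}\,(1,\theta'-\theta_{u'})+O(|\theta'-\theta_{u'}|^2).\tag{B.1}$$

**Step 2: Newton steps.** Put $\bar\beta=\lceil\beta\rceil$, and let $\mathbf z$ be the vector of monomials in $z$ of degree below $\bar\beta$. For a moment vector $m$, let $\langle\cdot\rangle$ be the linear functional that replaces each monomial in $(z,y)$ by the corresponding entry of $m$. Set
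$$(\pi^{(0)},\theta^{(0)})=\Psi_0(\langle\mathbf y\rangle),\qquad \Gamma_u=\langle\mathbf z\mathbf z^\top U^0_u(y;\theta^{(0)})\rangle.$$
Let $\widetilde U_u(y;\cdot)$ be the Taylor polynomial of degree $\bar\beta$ of $U_u^1(y;\cdot)$ at $\theta^{(0)}$. Define polynomials in $z$ by
$$\theta_u^{(j+1)}=\theta_u^{(j)}+\big\langle\widetilde U_u(y;\theta^{(j)}(z))\,\mathbf z^\top\big\rangle\,\Gamma_u^{-1}\mathbf z,$$
and put $\Psi(m,z)=(\pi^{(0)},\theta^{(\bar\beta)}(z))$. Only finitely many monomials occur, and these form $\mathbf g$.

Let $\mathcal C$ be the set of moment vectors of probability laws $\sum_u\Pi_u(dz)f(y;\theta_u)\nu(dy)$ in which $\theta\in\Theta_t$ is constant, and each $\Pi_u$ has mass at least $c_0$ and density in $[c_0^4,c_0^{-4}]$. This set is compact, by weak-star compactness of the densities. On $\mathcal C$ we have $\theta^{(0)}=\theta$, the matrix $\Gamma_u=\int\mathbf z\mathbf z^\top d\Pi_u$ is uniformly positive definite, and all updates vanish. Hence $\Psi$ is smooth and takes values in $\Xi$ for $m$ near $\mathcal C$.

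**Step 3: accuracy.** Take $P\in\mathcal P_n$ and a cube $I$, and let
$$\Pi_u(dz)=\Pr(z(X)\in dz,V=u\mid X\in I,T=t).$$
The oscillation of $\theta$ on $I$ is $O(\delta)$, where $\delta=h^{\min(\beta,1)}\log n$. Freezing $\theta$ at a point of $I$ shows that $m_I$ is within $O(\delta)$ of $\mathcal C$. It also shows that $\pi^{(0)}$, $\theta^{(0)}$ and $\Gamma_u$ are within $O(\delta)$ of $\bar\pi_I$, $\theta(x)$ and $\int\mathbf z\mathbf z^\top d\Pi_u$.

Let $\theta^\dagger$ be the Taylor polynomial of $\theta$ on $I$ of degree $\bar\beta-1$. Its error is $O(h^\beta\log n)$. Put $\varepsilon_j=\sup_z|\theta^{(j)}-\theta^\dagger|$, so that $\varepsilon_0=O(\delta)$. While $\varepsilon_j=O(\delta)$, (B.1) gives
$$\big\langle\widetilde U_u(y;\theta^{(j)})\mathbf z^\top\big\rangle=\int(\theta_u^\dagger-\theta_u^{(j)})\mathbf z^\top d\Pi_u+O(h^\beta\log n+\varepsilon_j^2+\delta^{\bar\beta+1}).$$
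Since $\theta_u^\dagger-\theta_u^{(j)}$ is a matrix times $\mathbf z$, it follows that
$$\varepsilon_{j+1}\le C(\delta\varepsilon_j+h^\beta\log n+\delta^{\bar\beta+1}).$$
After $\bar\beta$ steps the error is $O(h^\beta\log n+\delta^{\bar\beta+1})$. The second term is smaller than the first, because $(\bar\beta+1)\min(\beta,1)>\beta$. ∎

## Appendix C Proof of Theorem 1

It suffices to argue along an arbitrary sequence of laws in $\mathcal P_n$. For $X\in I$, define
$$W^\ell_{t,v}=D_t\,w^\ell_{t,v}(Y;\bar\pi_{t,I},\theta_t(X)).$$
These variables have uniformly bounded moments of every order. By (3.1),
$$\mathbb E[W^\ell_{t,v}\mid X,T]=\mathbb E[Z_{t,v}Y^\ell\mid X,T].\tag{C.1}$$
The main work is in the following lemma.

**Lemma 1.** For any uniformly bounded nonrandom functions $a_n$,
$$\mathbb P_n(\widehat W^\ell_{t,v}-W^\ell_{t,v})^2=o_P(1),\qquad\mathbb P_n\big[a_n(X)(\widehat W^\ell_{t,v}-W^\ell_{t,v})\big]=o_P(n^{-1/2}).$$

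*Proof.* Each cube-treatment pair has an expected number of training units of order $n^\rho/\log n$. By Chernoff's bound and a union bound, all pairs have at least $(R+1)N$ units with probability tending to one. Condition on cube and treatment labels of the training units for which this holds. The averages $\widehat m_j$ are then independent across groups and cubes, and have mean $m_I$. By Rosenthal's inequality, $\varrho_I=\max_j|\widehat m_j-m_I|$ satisfies $\mathbb E\varrho_I^r\le C_rN^{-r/2}$ for every $r\ge1$.

We drop the indices $t,v,\ell$ on $F$ and $W$. By Proposition 1, each derivative of $F$ in $m$ is bounded by a polynomial in $|y|$, uniformly in $m$ and $z$. Hence
$$\mathbb E\{\widehat W-D_tF(m_I;z(X),Y)\}^2=O(1/N).$$
Proposition 2 gives $\mathbb E\{D_tF(m_I;z(X),Y)-W\}^2\to0$. Thus $\mathbb E(\widehat W-W)^2\to0$, which proves the first claim. It also shows that, given the training sample, the average in the second claim has variance $o_P(1/n)$.

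It remains to bound the conditional mean of that average. For $x\in I$, put
$$B_x(m)=\mathbb E[F(m;z(x),Y)-Z_{t,v}Y^\ell\mid X=x,T=t].$$
By (C.1), the conditional mean is $\int a_ne_t\widehat B\,dP_X$, where
$$\widehat B(x)=\sum_{j=0}^R\frac1{j!}\,\partial_m^jB_x(\widehat m_0)[\widehat m_1-\widehat m_0,\dots,\widehat m_j-\widehat m_0].$$
All derivatives of $B_x$ are uniformly bounded.

Near $m_I$, the function $B_x$ is the composition of $\Psi(\cdot,z(x))$ with a smooth function of $(\pi',\theta')$. By (3.2), that function is $O(|\theta'-\theta_t(x)|^{k+1})$. Since $k\ge1$, its gradient vanishes when $\theta'=\theta_t(x)$. With $\delta_n=h^\beta\log n$, Proposition 2 therefore gives
$$|B_x(m_I)|\le C\delta_n^{k+1},\qquad|\partial_mB_x(m_I)|\le C\delta_n.\tag{C.2}$$

By independence of the groups, $\mathbb E[\widehat B(x)\mid\widehat m_0]$ is the Taylor polynomial of $B_x$ of degree $R$ at $\widehat m_0$, evaluated at $m_I$. By (3.4) and the choice of $R$,
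$$|\mathbb E\widehat B(x)|\le C\delta_n^{k+1}+CN^{-(R+1)/2}=o(n^{-1/2}).$$

Applying the gradient bound in (C.2) to the terms $j=0,1$ gives
$$|\widehat B(x)-B_x(m_I)|\le C(\delta_n\varrho_I+\varrho_I^2+\varrho_I^R).$$
So $\operatorname{Var}\widehat B(x)\le CN^{-1}(\delta_n^2+N^{-1})$. The cubes contribute independently, and $\sum_IP_X(I)^2\le Ch^d$. Therefore
$$\operatorname{Var}\int a_ne_t\widehat B\,dP_X\le\frac{Ch^d}{N}\Big(\delta_n^2+\frac1N\Big)\le\frac{C\log^2n}{n}\Big(\delta_n^2+\frac1N\Big)=o(1/n).$$
This proves the second claim. ∎

**Expansion of the estimator.** The first two blocks of the population equations are gradients of expected logistic log-likelihoods. By Assumption 2, these log-likelihoods are at most $-c|\zeta|$ and $-c|\eta|$ for some $c>0$, and are bounded below at the origin. Their Hessians are uniformly negative definite on bounded sets. The third block is linear, with the uniformly positive definite matrices $\mathbb E[p_{t,v}\widetilde X\widetilde X^\top]$. Thus $\kappa^*$ exists, is unique and is uniformly bounded, and $p^*_{t,v}$ is bounded away from zero.

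By (C.1), $\mathbb ES(\kappa^*,W)=0$. Both $S$ and $H$ are affine in $W$, with coefficients that are smooth in $\kappa$ and bounded in $X$. Lemma 1 therefore lets us replace $\widehat W$ by $W$ in their averages at $\kappa^*$, with error $o_P(n^{-1/2})$. It also shows that the averages of their $\kappa$-derivatives differ from the expectations by $o_P(1)$, uniformly near $\kappa^*$.

The first two blocks of the sample equations remain gradients of concave functions, and the third is linear. With probability tending to one there is thus a unique solution, and $\widehat\kappa-\kappa^*=O_P(n^{-1/2})$. Taylor expansion gives
$$\widehat\Delta-\mathbb EH=\mathbb P_n\phi+o_P(n^{-1/2}),\qquad \phi=H-\mathbb EH-\mathbb E[\partial_\kappa H]\,\mathbb E[\partial_\kappa S]^{-1}S,\tag{C.3}$$
with all terms evaluated at $(\kappa^*,W)$. The first claim of Lemma 1 also gives $\widehat\sigma^2-\mathbb E\phi^2=o_P(1)$.

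By (C.1),
$$\mathbb EH-\Delta=\sum_{t,v}\lambda_{t,v}\,\mathbb E\Big[\frac{(p_{t,v}-p^*_{t,v})(\mu_{t,v}-\mu^*_{t,v})}{p^*_{t,v}}\Big].$$
Its absolute value is at most $C\operatorname{err}(P)$. This proves the first assertion.

**Nondegeneracy.** Choose $(t,v)$ with $\lambda_{t,v}\ne0$, and drop these indices on $p$, $p^*$ and $\mu$. Put
$$K=\frac{Z_{t,v}(Y-\mu(X))}{\operatorname{Var}(Y\mid T=t,V=v,X)}.$$
Then $\mathbb EK^2\le C$ and $\mathbb E[K\mid X,T]=0$. By (3.1), $\mathbb E[KW^\ell_{t',v'}\mid X]$ equals $p(X)$ if $(t',v',\ell)=(t,v,1)$, and is zero otherwise.

The coefficient of $W^1_{t,v}$ in $\phi$ is $\lambda_{t,v}a(X)$, where
$$a=1/p^*+\mathbb E[(1-p/p^*)\widetilde X]^\top\mathbb E[p\widetilde X\widetilde X^\top]^{-1}\widetilde X.$$
Because $\widetilde X$ contains a constant, $\mathbb E[pa]=1$. So $|\mathbb E[\phi K]|=1$, and $\mathbb E\phi^2\ge1/C$.

The moments of $\phi$ are uniformly bounded, so Lyapunov's theorem applies to (C.3). On $\mathcal D_n$ the bias is $o(n^{-1/2})$, and the second assertion follows. ∎

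## Appendix D Proof of Theorem 2

### D.1 The upper bound

Along any sequence in $\mathcal N_n(P_0)$, the vector $\kappa^*$ converges to its value under $P_0$. Hence $p^*-p$ and $\mu^*-\mu$ tend to zero uniformly, and $\mathbb E[\partial_\kappa H]\to0$. The cube averages $\bar\pi_{t,I}$ converge uniformly to the continuous gates of $P_0$. Thus $\mathbb E\phi^2\to\sigma_k^2(P_0)$. By (C.3), the risk of $\widehat\Delta$ converges to the stated limit.

### D.2 Least favorable priors

In this subsection, $P_0$ is any law satisfying Assumptions 1–4 whose $e$, $\pi$ and $\theta$ are continuous, with each $\theta_t$ interior to $\Theta_t$. A *direction of order $k$* is a function
$$g=g_0(X)+\sum_ur_{T,u}(Y,X)\,Q_{T,u}(Y,X),$$
where the $r_{t,u}$ are the responsibilities under $P_0$. We require that $g_0$ be continuous with mean zero, that each $Q_{t,u}$ be a polynomial in $y$ of degree at most $qk$ with coefficients continuous in $x$, and that the sum have mean zero given $(X,T)$.

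The function $\varphi_k$ is such a direction. For any direction, (3.1) gives
$$\mathbb E[\varphi_kg]=\sum_{t,v}\lambda_{t,v}\,\mathbb E\big[\mu_{t,v}(X)g_0(X)+\operatorname{Cov}_{\theta_{t,v}(X)}\{Y,Q_{t,v}(Y,X)\}\big].\tag{D.1}$$
For $k=1$, the directions are the ordinary scores for the covariate law, the gates and the experts, and the right side is the pathwise derivative of $\Delta$. Scores for $e$ are orthogonal to $\varphi_1$ and leave $\Delta$ unchanged. Hence $\varphi_1$ is the classical efficient influence function.

The next lemma realizes directions of higher order as scores of *mixtures* of laws. Random perturbations on small cubes are a standard device for lower bounds on rates (Robins et al., 2009). Here we tilt their moments to obtain a locally asymptotically normal experiment.

**Lemma 2.** Let $1\le k\le d/(2\beta)$, and let $g$ be a direction of order $k$ with $\mathbb E[\varphi_kg]=\mathbb Eg^2=\sigma^2>0$. For each $\tau\in\mathbb R$ and large $n$, there are finitely many laws $P_{\tau,\omega}$ with the following properties.

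(a) They have the same $e$ as $P_0$. Their covariate densities and gates differ from those of $P_0$ by $O(n^{-1/2})$. There is no difference if $g_0=0$ and every $\mathbb E_{\theta_{t,u}(x)}Q_{t,u}(Y,x)$ is zero.

(b) Their expert parameters differ from those of $P_0$ by smooth functions with supremum norm $O(n^{-\beta/d}\sqrt{\log n})$ and $C^\beta$ norm $o(\log n)$.

(c) For all estimators and losses,
$$\sup_{\mathcal F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\tau\in\mathcal F,\ \omega}\ \mathbb E_{P_{\tau,\omega}}\mathcal L\big(\sqrt n\{\widetilde\Delta-\Delta(P_{\tau,\omega})\}\big)\ge\mathbb E\mathcal L(\sigma G).$$

*Proof.* Constants may depend on $\tau$.

**Step 1: construction.** The ratios $\partial_\theta^\alpha f/f$, $|\alpha|\le k$, span the products of at most $k$ of the functions $y,\dots,y^q$. They therefore span all polynomials of degree at most $qk$. Choosing the coefficients of minimum norm, we can write
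$$Q_{t,u}(y,x)f(y;\theta_{t,u}(x))=\sum_{|\alpha|\le k}\frac{a_{t,u,\alpha}(x)}{\alpha!}\,\partial_\theta^\alpha f(y;\theta_{t,u}(x))\tag{D.2}$$
with continuous $a_{t,u,\alpha}$. Integration gives $a_{t,u,0}=\mathbb E_{\theta_{t,u}}Q_{t,u}$, and hence $\sum_u\pi_{t,u}a_{t,u,0}=0$.

Put $l=\log\log n$ and $\epsilon=n^{-\beta/d}\sqrt{\log n}$. Take a new partition into cubes $I$ of side $h_1=1/\lceil n^{1/d}l\rceil$, with centers $x_I$. Let $b:[0,1]^d\to[0,1]$ be smooth, vanish near the cube boundaries, and equal one on concentric subcubes of side $(1-1/l)h_1$. We choose it with $j$th derivatives of size $O((l/h_1)^j)$.

For $\omega_{I,t,u}\in\Omega=\{0,\dots,k\}^q$, define $P_{\tau,\omega}$ by three changes to $P_0$:

- multiply the covariate density by $1+\tau n^{-1/2}g_0$;
- multiply $\pi_{t,u}$ by $1+\tau n^{-1/2}a_{t,u,0}$;
- add $\epsilon\,b(x)\,\omega_{I,t,u}$ to $\theta_{t,u}(x)$ on $I$.

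The potential outcomes are drawn from the experts independently of $(T,V)$ given $X$. The added function has $C^\beta$ norm $O(\epsilon(l/h_1)^\beta)=o(\log n)$. Properties (a) and (b) follow.

Let $\Pi$ be the uniform law on $\Omega$. For $1\le|\alpha|\le k$, polynomial interpolation gives a signed measure $\Pi^\alpha$ on $\Omega$ with $\int\omega^{\alpha'}d\Pi^\alpha=\mathbf 1\{\alpha'=\alpha\}$ for all $|\alpha'|\le k$. Draw the $\omega_{I,t,u}$ independently from
$$\Pi_{\tau,I,t,u}=\Pi+\frac{\tau}{\sqrt n}\sum_{1\le|\alpha|\le k}\epsilon^{-|\alpha|}a_{t,u,\alpha}(x_I)\,\Pi^\alpha.$$
The condition $k\le d/(2\beta)$ gives $n^{-1/2}\epsilon^{-k}\to0$, so these are probability measures for large $n$.

For smooth $\Phi$, Taylor's theorem gives
$$\int\Phi(\epsilon\omega)\,d(\Pi_{\tau,I,t,u}-\Pi)=\frac\tau{\sqrt n}\Big\{\sum_{1\le|\alpha|\le k}\frac{a_{t,u,\alpha}(x_I)}{\alpha!}\partial^\alpha\Phi(0)+O\Big(\epsilon\sup_{[0,k\epsilon]^q}|\partial^{k+1}\Phi|\Big)\Big\}.\tag{D.3}$$

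**Step 2: the estimand.** Let $\Delta_{n,\tau}$ be the prior mean of $\Delta(P_{\tau,\omega})$. The cubes contribute independently, so the prior variance is $O(h_1^d)=o(1/n)$.

Multiplying (D.2) by $y-\mu_{t,u}$ and integrating gives
$$\operatorname{Cov}_{\theta_{t,u}}(Y,Q_{t,u})=\sum_{1\le|\alpha|\le k}\frac{a_{t,u,\alpha}}{\alpha!}\,\partial_\theta^\alpha\mathbb E_\theta Y\Big|_{\theta=\theta_{t,u}}.$$
Apply (D.3) to the mean of each expert, and note that $P_X(b\ne1)\to0$. Adding the effect of the covariate density and using (D.1), we obtain
$$\sqrt n(\Delta_{n,\tau}-\Delta_{n,0})\to\tau\,\mathbb E[\varphi_kg]=\tau\sigma^2.\tag{D.4}$$

**Step 3: the likelihood of one cube.** Let $\bar P_\tau$ be the prior average of the sample laws $P_{\tau,\omega}^n$. Given all $(X_i,T_i)$, the outcomes in different cubes are independent. Consider a cube with $n_I\ge1$ observations, and let $L_{\tau,I}$ be the conditional density of its outcomes.

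Let $\Lambda$ be their likelihood under the original gates, as a function of the shifts $\epsilon\omega_{I,t,u}\in[0,k\epsilon]^q$. Expand $\Lambda$ as a sum over assignments of versions. Differentiating each term shows that the derivatives of $\Lambda$ up to order $k+1$ are bounded by $CK_I^{k+1}\Lambda$, where $K_I=\sum_{i:X_i\in I}(1+|Y_i|^q)$.

Deleting the normalizers $A$ changes $\Lambda$ by a factor between $C^{-n_I}$ and $C^{n_I}$. The result is a positive sum of exponentials of affine functions of the shifts, so it is convex. Its maximum is attained at a vertex of the box, and every vertex has a fixed positive prior probability when $\tau=0$. Hence $\sup\Lambda\le C^{n_I}L_{0,I}$.

Now replace $\Pi$ by $\Pi_{\tau,I,t,u}$ for one pair $(t,u)$ at a time, using (D.3). Then change the gates, which multiplies the likelihood by $(1+O(n^{-1/2}))^{n_I}$. We obtain
$$\Big|\frac{L_{\tau,I}}{L_{0,I}}-1\Big|\le\frac{C^{n_I}K_I^{k+1}}{\sqrt n}.\tag{D.5}$$
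Under $\bar P_0$, this ratio therefore has conditional mean one and conditional variance at most $C^{n_I}/n$, after enlarging $C$.

If $n_I=1$ and $b(X_i)=1$, then (D.2) and (D.3) give the sharper statement
$$\sqrt n\,(L_{\tau,I}/L_{0,I}-1)=\tau\sum_ur_{T_i,u}(Y_i,X_i)Q_{T_i,u}(Y_i,X_i)+o(1),\tag{D.6}$$
uniformly for bounded $Y_i$.

**Step 4: local asymptotic normality.** Since $nh_1^d\to0$,
$$\frac1n\,\mathbb E\sum_IC^{n_I}\mathbf 1\{n_I\ge2\}\le\frac1n\sum_I\sum_{j\ge2}\frac{\{CnP_X(I)\}^j}{j!}=O(nh_1^d)\to0.$$
The product of the ratios $L_{\tau,I}/L_{0,I}$ over cubes with $n_I\ge2$ has conditional mean one. Its conditional second moment is at most $\exp\{n^{-1}\sum_IC^{n_I}\mathbf 1\{n_I\ge2\}\}$. It therefore tends to one in probability under $\bar P_0$.

The remaining factors of $d\bar P_\tau/d\bar P_0$ depend only on the $(X_i,T_i)$ and on the outcomes of units that are alone in their cubes. These variables have the same joint law as in an independent sample from the one-observation marginal of $\bar P_0$. In that independent sample, we may restore the one-observation factors of the other units. Their product tends to one by the same second-moment bound.

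The likelihood ratios thus have the same limits in distribution as $\prod_i\{1+n^{-1/2}g_{n,\tau}(X_i,T_i,Y_i)\}$ for independent observations, where $g_{n,\tau}$ has mean zero. By (D.5), $g_{n,\tau}$ has uniformly bounded moments. By (D.6), $g_{n,\tau}-\tau g\to0$ in mean square, and the second moment of $g$ tends to $\sigma^2$. Expanding the logarithm and applying Lyapunov's theorem, jointly for finitely many $\tau$, gives
$$\log\frac{d\bar P_\tau}{d\bar P_0}=\tau\Sigma_n-\frac{\tau^2\sigma^2}2+o_P(1),\qquad\Sigma_n\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{D.7}$$

We use the following scalar form of the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For any experiments and parameters satisfying (D.7) and (D.4), and any estimators,
$$\sup_{\mathcal F\text{ finite}}\ \liminf_n\ \max_{\tau\in\mathcal F}\ \mathbb E_{\bar P_\tau}\mathcal L\big(\sqrt n\{\widetilde\Delta-\Delta_{n,\tau}\}\big)\ge\mathbb E\mathcal L(\sigma G).$$
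A loss is bounded and uniformly continuous. By the prior variance bound in Step 2, we may therefore replace $\Delta_{n,\tau}$ by $\Delta(P_{\tau,\omega})$ inside the prior average. The maximum over $\omega$ is at least that average, which proves (c). ∎

### D.3 The lower bound

Let $P_0$ be as in Theorem 2. If $\beta\le d/2$, apply Lemma 2 with $g=\varphi_k$. We need only check that $P_{\tau,\omega}\in\mathcal N_n(P_0)$ for large $n$.

Properties (a) and (b) give Assumptions 1–5 and the required closeness to $P_0$. Under $P_{\tau,\omega}$, the logistic population equations are $O(n^{-1/2})$ at the parameter of $P_0$. Strong concavity then gives $\|p-p^*\|=O(n^{-1/2})$. Since $\mu^*$ is a weighted least-squares projection, $\|\mu-\mu^*\|=O(\epsilon)$. Hence
$$\operatorname{err}(P_{\tau,\omega})=O(\epsilon n^{-1/2})=o(n^{-1/2}/\log n).$$

If $\beta>d/2$, then $k=1$ and no prior is needed. Change the covariate density and the gates as in Step 1, with $g=\varphi_1$, and add $\tau n^{-1/2}(a_{t,u,\alpha})_{|\alpha|=1}$ to $\theta_{t,u}$. These coefficients are smooth functions of $(e,\pi,\theta)$, so they belong to $C^\beta$. The result is a regular parametric submodel with score $\varphi_1$ and $\operatorname{err}=O(1/n)$, which lies in $\mathcal N_n(P_0)$ for large $n$. It satisfies (D.7), and it satisfies (D.4) by (D.1). The Hájek–Le Cam theorem applies again. ∎

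## Appendix E Proof of Theorem 3

**Part (i).** Finiteness follows from Proposition 1. For fixed $(x,t)$, let
$$g_k=\sum_v\lambda_{t,v}(w^1_{t,v}-\mu_{t,v}w^0_{t,v})/p_{t,v}$$
be the outcome part of $\varphi_k$. By (3.1), for every polynomial $Q$ of degree at most $qk$,
$$\mathbb E_{\theta_{t,u}}[g_kQ]=\frac{\lambda_{t,u}}{p_{t,u}}\operatorname{Cov}_{\theta_{t,u}}(Y,Q).\tag{E.1}$$
The right side does not depend on $k$. Thus $g_k$ is the projection of $g_{k+1}$ on $\mathcal S_k$ in $L^2(f_\xi\nu)$, and $\sigma_k^2$ is nondecreasing.

Let $g_k^\circ$ be the projection of $g_k$ on the subspace of functions $\sum_ur_uQ_u\in\mathcal S_k$ with $\mathbb E_{\theta_{t,u}}Q_u=0$ for every $u$. It satisfies (E.1) for centered $Q$, and its norm is also nondecreasing in $k$.

Choose $t$ with some $\lambda_{t,v}\neq0$, and suppose that these norms are bounded at some $x$. A weak subsequential limit $g_\infty$ then satisfies (E.1) for every centered polynomial. By (F2), for each $u$ there is a constant $c_u$ such that
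$$g_\infty(y)=\frac{\lambda_{t,u}}{p_{t,u}}\,y+c_u\qquad\nu\text{-almost everywhere}.$$
The slopes must therefore agree. For a mean or a pairwise contrast, however, one slope is nonzero, and another is zero or has the opposite sign. This contradiction shows that the norms diverge at every $x$.

Regard $g_k^\circ$ as a function of $(X,T,Y)$. Monotone convergence gives
$$\sigma_k^2\ge\mathbb E[(g_k^\circ)^2]\to\infty.\tag{E.2}$$

**Part (ii).** The set in question is contained in the union, over positive integers $B$, of
$$\mathcal U_B=\{\theta\in\mathcal U:\ P_\theta(\sqrt n|\widetilde\Delta_n-\Delta(\theta)|>B)\le1/4\ \text{ for all }n\}.$$
For fixed $n$, the sample law is continuous in $\theta$ in total variation, and $\Delta$ is continuous. The displayed probability is therefore lower semicontinuous, and $\mathcal U_B$ is closed in $\mathcal U$.

Suppose that $\mathcal U_B$ contains a ball, and let $P_0$ correspond to its center. For large $k$, apply Lemma 2 with $\beta=d/(2k)$ and $g=g_k^\circ$. Its coefficients are continuous in $x$, and $\mathbb E[\varphi_kg]=\mathbb Eg^2$ because it is a projection. By (a), the covariate law and the assignment probabilities are unchanged. By (b), the perturbed expert parameters eventually lie in the ball.

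Take a loss that is zero on $[-B,B]$ and one outside $[-B-1,B+1]$. Property (c) gives
$$\frac14\ge\Pr\Big(\mathbb E[(g_k^\circ)^2]^{1/2}\,|G|>B+1\Big).$$
By (E.2), the right side tends to one as $k\to\infty$, which is a contradiction.

Every $\mathcal U_B$ is thus nowhere dense. Since $\mathcal U$ is a nonempty open subset of a Banach space, Baire's theorem shows that their union is not all of $\mathcal U$. ∎
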